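# A Closed-Form Generalized Myriad Filter for Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized myriad filter returns the joint maximum likelihood estimate of the location and the scale of a Cauchy distribution. For more than four samples it is computed by iteration. We ask how much is lost if iteration is not allowed, and answer in two steps.

First, we construct a closed-form filter for every sample size $n\ge3$. It returns a weighted mean and standard deviation, with weights given by sums over perfect matchings, and needs $O(n^2)$ arithmetic operations.

Second, we prove that its output is exactly that of a weighted generalized myriad filter whose weights are all at least $1/(n+1)$. The log-likelihood of the whole sample misses its maximum by less than $1$, for every $n$ and without any assumption on the noise. For Cauchy samples, the two filters differ only by a term of order $n^{-2}$.

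## 1 Introduction

Myriad filters remove impulsive noise by fitting a Cauchy distribution $C(a,\gamma)$ to a set of gray values [8]. The generalized myriad filter (GMF) of Laus, Pierre and Steidl [11] fits both parameters, that is, it maximizes

$$
\mathcal L(a,\gamma)=\prod_{i=1}^n\frac{\gamma}{\pi\big((x_i-a)^2+\gamma^2\big)} .
$$

The maximizer is unique [5], and [11] gives two convergent iterations for it. Ferguson [7] found explicit formulas for $n=3,4$. Okamura and Otobe [14] showed that no formula in radicals exists for $n=5,6,7$.

Various explicit substitutes have been proposed, among them the Pitman estimator for known scale [4] and efficient one-step estimators [1, 10]. Their guarantees are probabilistic and assume Cauchy distributed samples. The input of an image filter is of a different kind. As observed in [11], the gray values collected near edges and textures can be far from an i.i.d. Cauchy sample. This leads to the following question.

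> Is there a closed formula that stays close to the GMF on **every** input, with bounds that do not deteriorate as $n$ grows?

In this paper, we show that there is. For $n=3$, Ferguson's solution is the mean and the standard deviation of the sample when each point is weighted by the squared difference of the other two. For odd $n$, we split the other $n-1$ points into pairs, multiply the squared differences, and sum over all pairings:

$$
h_i=\sum_{M}\prod_{\{j,k\}\in M}(x_j-x_k)^2,\qquad
\tilde a=\frac{\sum_i h_ix_i}{\sum_i h_i},\qquad
\tilde\gamma^2=\frac{\sum_i h_i(x_i-\tilde a)^2}{\sum_i h_i}. \tag{1}
$$

Here $M$ runs over the perfect matchings of $\{1,\dots,n\}\setminus\{i\}$. For even $n$, a similar construction leads to a $3\times3$ eigenvalue problem. In both cases we prove

$$
\log\mathcal L(\tilde a,\tilde\gamma)>\max\log\mathcal L-1 .
$$

The only hypothesis is the one under which the GMF is defined in [11]. The log-likelihood is not divided by $n$. We know of no earlier closed-form estimator with such a guarantee.

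The closest construction comes from the reduction theory of binary forms, where the maximizer of $\mathcal L$ appears as Julia's covariant point. Stoll and Cremona [16] consider an explicit substitute of the form (1), with weights $\prod_{j\ne i}|x_i-x_j|^{-2/(n-2)}$. For $n\ge5$ it admits no uniform bound, since its scale tends to zero when two samples merge. For odd $n$, the polynomial $\sum_ih_i(t-x_i)^2$ is a classical covariant of $\prod_i(t-x_i)$, see [6]. What is new here is its relation to the likelihood.

Our proofs use the Möbius equivariance emphasized by McCullagh [13] and the hyperbolic convexity of $-\log\mathcal L$, see [2, 15]. They also use the half-plane method of [12, 3] and the superposition of matchings familiar from [9].

**Outline of the paper:** Section 2 rewrites the likelihood in terms of quadratic polynomials. The filter is defined in Section 3 and compared with the GMF on arbitrary data in Section 4. Section 5 treats Cauchy samples, Section 6 gives examples, and Section 7 concludes. Appendices A–C prove the statements of Sections 3–5.

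## 2 Cauchy Likelihood and Quadratic Polynomials

Throughout, $n\ge3$, and **each value occurs fewer than $n/2$ times** among $x_1,\dots,x_n\in\mathbb R$. In particular, at least three different values occur. We write $z=a+\mathrm i\gamma$. For positive weights $w_i$ with sum one, let

$$
L_w(z)=\sum_i w_i\log\big((x_i-a)^2+\gamma^2\big)-\log\gamma .
$$

For $w_i=1/n$ we write $L$, so that $\log\mathcal L=-nL-n\log\pi$. By [11, Theorem 3.1], $L$ has exactly one critical point $\hat z=\hat a+\mathrm i\hat\gamma$. It minimizes $L$ and is the output of the GMF.

On the space $V$ of real polynomials $q(t)=\alpha t^2-2\beta t+\kappa$, consider the form

$$
\langle q,q'\rangle=\alpha\kappa'+\alpha'\kappa-2\beta\beta'
$$

of signature $(1,2)$. The polynomials $v_i=(t-x_i)^2$ satisfy

$$
\langle q,v_i\rangle=q(x_i),\qquad \langle v_i,v_j\rangle=(x_i-x_j)^2 .
$$

The nonzero nonnegative polynomials form a Lorentz cone $\mathcal K$. The product of two of its elements is nonnegative, and positive if one of them is an interior point. Moreover,

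$$
u\in\mathcal K,\quad\langle y,u\rangle=0\quad\Longrightarrow\quad\langle y,y\rangle\le0. \tag{2}
$$

The interior of $\mathcal K$ consists of the positive multiples of the unit vectors $\theta_z=((t-a)^2+\gamma^2)/(\sqrt2\gamma)$. The hyperbolic distance $d$ on the upper half-plane satisfies

$$
\cosh d(z,z')=\langle\theta_z,\theta_{z'}\rangle=1+\frac{|z-z'|^2}{2\gamma\gamma'},
\qquad |z'-z|\le(\mathrm e^{d(z,z')}-1)\gamma. \tag{3}
$$

Fix $z$ and put $\theta=\theta_z$. The plane $\theta^\perp$ is Euclidean under $y\cdot y'=-\langle y,y'\rangle$, and

$$
v_i=\langle v_i,\theta\rangle(\theta+\zeta_i)
$$

with unit vectors $\zeta_i\in\theta^\perp$. We call these the *directions of the samples at $z$*. Comparing pairwise distances shows that, up to an isometry, $\zeta_i=(x_i-z)/(x_i-\bar z)\in\mathbb C$.

Up to a constant, $L_w(z)=\sum_iw_i\log\langle v_i,\theta_z\rangle$. Let $u\in\theta^\perp$ be a unit vector and $c_i=\zeta_i\cdot u$. Along the unit speed geodesic $\theta\cosh s-u\sinh s$ we obtain

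$$
\frac{\mathrm d}{\mathrm ds}L_w=\sum_iw_ic_i(s),\qquad
c_i(s)=c_i+\frac{(1-c_i^2)\tanh s}{1+c_i\tanh s},\qquad
c_i'(s)=1-c_i(s)^2. \tag{4}
$$

Since there are three different directions, $L_w$ is strictly convex along geodesics. Thus $z$ is its unique minimizer if and only if $\sum_iw_i\zeta_i=0$.

**Lemma 2.1.** *Let $\omega_i>0$ and $q=\sum_i\omega_iv_i$. Then $q$ is a multiple of $\theta_z$, where $a$ and $\gamma^2$ are the mean and variance of the sample with weights proportional to $\omega_i$. This point $z$ minimizes $L_w$ for*

$$
w_i=\frac{\omega_i\langle q,v_i\rangle}{\langle q,q\rangle}. \tag{5}
$$

Indeed, the first claim follows by completing the square. The $w_i$ sum to one, and $\sum_iw_i\zeta_i$ is proportional to the component of $q$ in $\theta_z^\perp$, which vanishes.

We therefore look for explicit $\omega_i$ that make the weights (5) nearly uniform.

## 3 Closed-Form Myriad Filter

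This section defines the filter and shows how to evaluate it. Proofs are deferred to Appendix A.

### 3.1 Definition

For a family $T=(u_1,\dots,u_{2m})$ in $V$, the *hafnian* is

$$
h(T)=\sum_M\prod_{\{j,k\}\in M}\langle u_j,u_k\rangle ,
$$

where $M$ runs over the perfect matchings of $\{1,\dots,2m\}$ and $h(\emptyset)=1$. Let $H_{jk}$ be the hafnian of $T$ without $u_j$ and $u_k$, and set $H_{jj}=0$. Define the self-adjoint operator

$$
A_Tq=\sum_{j,k}H_{jk}\langle q,u_k\rangle\,u_j,\qquad q\in V .
$$

For **odd** $n$, we set $\tilde q=\sum_ih_iv_i$ with $h_i$ from (1). For **even** $n$, we put $A=A_{(v_1,\dots,v_n)}$ and let $\tilde q$ be the eigenvector described next.

**Lemma 3.1.** *For odd $n$, all $h_i$ are positive. For even $n$, the largest eigenvalue $\lambda$ of $A$ is positive and simple, and it has an eigenvector $\tilde q$ in the interior of $\mathcal K$. The coefficients $\omega_i=\sum_jH_{ij}\tilde q(x_j)$ in $\lambda\tilde q=\sum_i\omega_iv_i$ are positive.*

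The *closed-form GMF* returns the zero $\tilde z=\tilde a+\mathrm i\tilde\gamma$ of $\tilde q$ in the upper half-plane. It extends both of Ferguson's formulas.

**Proposition 3.2.** *The point $\tilde z$ does not depend on the order of the samples. It is equivariant under real Möbius maps of determinant one that have no pole at a sample. For $n=3,4$ we have $\tilde z=\hat z$.*

### 3.2 Computation

The sums over matchings need not be enumerated. Write $h(y_1,\dots,y_N)$ for the hafnian with entries $(y_j-y_k)^2$. Let $\sigma_k$ be the elementary symmetric polynomials, with $\sigma_0=1$ and value zero outside their natural range. The following is the classical expression for the quadratic invariant of a binary form.

**Lemma 3.3.** *For $N=2m$,*

$$
h(y_1,\dots,y_N)=(-1)^m\frac{N!}{m!}\sum_{k=0}^N(-1)^k\binom Nk^{-1}\sigma_k(y)\,\sigma_{N-k}(y).
$$

For odd $n$ we have $\tilde q(t)=h(x_1,\dots,x_n,t)$. Together with $\sigma_k(x,t)=\sigma_k(x)+t\sigma_{k-1}(x)$, this gives Algorithm 1.

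> **Algorithm 1** (Closed-form GMF, $n$ odd)
>
> **Input:** $x_1,\dots,x_n$.
>
> Expand $\prod_i(1+x_it)=\sum_k\sigma_kt^k$. With $b_k=(-1)^k/\binom{n+1}k$, $k=0,\dots,n+1$, compute
> $$\alpha=\sum_kb_k\sigma_{k-1}\sigma_{n-k},\qquad \beta=-\sum_kb_k\sigma_k\sigma_{n-k},\qquad \kappa=\sum_kb_k\sigma_k\sigma_{n+1-k}.$$
>
> **Output:** $\tilde a=\beta/\alpha$ and $\tilde\gamma=\sqrt{\kappa/\alpha-\tilde a^2}$.

For even $n$, the operator $A+h(x)I$ maps $(t-s)^2$ to $h(x_1,\dots,x_n,s,t)$. Lemma 3.3 therefore yields its $3\times3$ matrix, and the eigenvalue is the root of a cubic. In both cases $O(n^2)$ arithmetic operations and a bounded number of root extractions suffice.

## 4 Comparison with the Maximum Likelihood Estimate

All results of this section are deterministic. They are proved in Appendix B.

### 4.1 Bounds on the Weights

We need two properties of hafnians. In both, $T$ is a family of $2m\ge2$ elements of $\mathcal K$ with $h(T)>0$.

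**Lemma 4.1.** *The matrix $H=(H_{jk})$ has exactly one positive eigenvalue.*

**Lemma 4.2.** *For every $u\in\mathcal K$,*

$$
\langle A_Tu,A_Tu\rangle\le2m\,h(T)\,\langle A_Tu,u\rangle .
$$

They lead to our first main result.

**Theorem 4.3.** *The point $\tilde z$ is the minimizer of $L_w$ for weights satisfying*

$$
\frac1{n+1}\le w_i\le\frac2{n+1},\qquad i=1,\dots,n .
$$

*These weights are given by (5), with $\omega_i=h_i$ for odd $n$ and with $\omega_i$ from Lemma 3.1 for even $n$. In particular, the directions at $\tilde z$ satisfy $|\sum_i\zeta_i|\le1$.*

In other words, the closed formula gives the exact GMF after the weight of one additional observation has been distributed over the sample.

### 4.2 Bounds on Likelihood and Distance

A small gradient does not by itself imply a nearly optimal value, because $L$ can be almost flat along a long geodesic. This happens when the sample consists of two clusters of almost equal size, as it does at an edge. A parity argument overcomes the difficulty. For odd $n$ it needs the following estimate.

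**Lemma 4.4.** *Let $n$ be odd, let $w_i$ be as in Theorem 4.3, and let $\zeta_i$ be the directions at $\tilde z$. Then every unit vector $u$ satisfies*

$$
\sum_iw_i\big(1-|\zeta_i\cdot u|\big)\ge\frac1n .
$$

We can now answer the question from the introduction.

**Theorem 4.5.** *Let $D=d(\tilde z,\hat z)$.*

(i) *For every $n\ge3$, we have $\log\mathcal L(\hat z)-\log\mathcal L(\tilde z)<1$.*

(ii) *For odd $n$, we have $D\le\frac12\log21$.*

(iii) *Let $\rho=\big|\frac1n\sum_i\zeta_i^2\big|<1$, where $\zeta_i\in\mathbb C$ are the directions at $\hat z$. For every $n\ge3$,*

$$
1-\mathrm e^{-2D}\le\frac4{n(1-\rho)} .
$$

Although it is computed from symmetric polynomials of the data, the filter tolerates as many outliers as the median.

**Corollary 4.6.** *If more than $n/2$ samples lie in $[c-R,c+R]$, then $|\tilde z-c|\le\sqrt{21n}\,R$, whatever the remaining samples are.*

**Remark 4.7** (Weights and Vector-Valued Data).

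(i) Rational weights $w_i=k_i/N<1/2$ on distinct samples are handled by repeating $x_i$ exactly $k_i$ times. Theorem 4.5 then gives $L_w(\tilde z)<\min L_w+1/N$.

(ii) For $x_i\in\mathbb R^p$, replace squares by squared Euclidean norms in $L$ and $V$. The form then has signature $(1,p+1)$, and the minimizer of $L$ is the conformal barycenter [2]. The proofs of Lemma 3.1, Theorem 4.3 and Theorem 4.5(i),(ii) do not use the dimension of $V$. These results hold with the same constants and with $-nL$ in place of $\log\mathcal L$. The evaluation in Section 3.2 is specific to $p=1$.

## 5 Asymptotic Analysis

Theorem 4.5(iii) gives $D=O(1/n)$ whenever $\rho$ stays away from one. For Cauchy samples the agreement is better by another factor $n$. The proof is in Appendix C.

**Theorem 5.1.** *Let the samples be i.i.d. with distribution $C(a,\gamma)$. As $n\to\infty$,*

$$
\frac{n^2\,|\tilde z-\hat z|}{\gamma}\longrightarrow2\sqrt{E_1E_2}\quad\text{in distribution},
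$$

*where $E_1,E_2$ are independent exponential random variables with mean one.*

For comparison, the statistical error of either filter has order $n^{-1/2}$.

## 6 Examples

**Five equidistant values.** For the sample $(-2,-1,0,1,2)$ we find $(h_i)=(26,56,146,56,26)$. Hence $\tilde a=\hat a=0$ and $\tilde\gamma^2=32/31$, while $\hat\gamma^2\approx1.128$. The smallest weight (5) is about $0.178>1/6$. The loss in log-likelihood is about $0.003$.

**Three gray values.** Let $n=2m+1$, and let $y_1,y_2,y_3$ occur $k_1,k_2,k_3$ times. Remove one copy of $y_1$. A matching of nonzero weight then has $m+1-k_1$ pairs avoiding $y_1$, and $m-k_l$ pairs avoiding $y_l$ for $l=2,3$. The number of such matchings is

$$
\frac{(k_1-1)!\,k_2!\,k_3!}{(m+1-k_1)!\,(m-k_2)!\,(m-k_3)!}.
$$

Up to a common factor, the $h_i$ belonging to $y_1$ thus add up to $(y_2-y_3)^2/(m+1-k_1)$, and cyclically. By (5), the value $y_l$ receives the total weight $(k_l+1)/(n+3)$. So $\tilde z$ is the GMF of the sample with each multiplicity raised by one.

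For $k_1=m$, each copy of $y_1$ has $1/w_i=n+1-4/(n+1)$. The lower bound on the weights (5) therefore cannot be improved to $1/(n+c)$ with a constant $c<1$.

Finally, take the values $0,1,-1$ with multiplicities $m,\frac{m+1}2,\frac{m+1}2$, where $m$ is odd. Then $\hat a=\tilde a=0$, $\hat\gamma^2=1/n$ and $\tilde\gamma^2=2/(n+3)$. Since $nL(\mathrm i\gamma)=(m+1)\log(1+\gamma^2)-\log\gamma$, the loss in log-likelihood tends to $(1-\log2)/2$, and $D\to\frac12\log2$. Hence parts (i) and (ii) of Theorem 4.5 are sharp up to their constants.

## 7 Conclusions

Ferguson's formulas are the first two members of a family of closed formulas defined for all sample sizes. Each member solves a slightly reweighted likelihood problem exactly and attains more than the fraction $1/\mathrm e$ of the maximal likelihood.

Three questions remain. The best constant in Theorem 4.5(i) lies between $0.15$ and $1$. The sums in Algorithm 1 alternate in sign, and we have not analyzed their evaluation in floating-point arithmetic. Finally, we do not know whether Theorem 4.3 has an analogue for a full scatter matrix.

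## A Appendix

Here we prove the statements of Section 3.

**Proof of Lemma 3.1:** Suppose that no value occurs more than $m$ times among $2m$ samples. List equal values consecutively and pair position $j$ with position $j+m$. This matching has positive weight. Hence $h_i>0$ for odd $n$, and $H_{ij}>0$ for even $n$ and $i\ne j$.

Let $n$ be even. A polynomial $q\in\mathcal K$ vanishes at no more than one sample value, so $\sum_jH_{ij}q(x_j)>0$ for all $i$. Thus $A$ maps $\mathcal K$ into its interior. Brouwer's theorem, applied to the set of rays of $\mathcal K$, gives an interior unit vector $\theta$ with $A\theta=\lambda\theta$ and $\lambda>0$.

Since $A$ is self-adjoint, $\theta^\perp$ has an orthonormal basis of eigenvectors. If $u$ is one of them, with eigenvalue $\mu$, then $A(\theta+u)=\lambda\theta+\mu u$ is an interior point. Therefore $|\mu|<\lambda$. ∎

**Proof of Proposition 3.2:** Symmetry is clear. Let $g(t)=(g_1t+g_2)/(g_3t+g_4)$ have determinant one. The map $q\mapsto(g_3t+g_4)^2q(g(t))$ is an isometry of $V$ preserving $\mathcal K$. It sends $\theta_{g(z)}$ to $\theta_z$, and $(t-g(x_i))^2$ to a positive multiple of $v_i$. Both $\sum_ih_iv_i$ and $A$ are linear in each $v_i$, so these multiples do not affect $\tilde z$. They change $L$ only by a constant. Hence $\tilde z$ and $\hat z$ are both equivariant.

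For $n=3$, the product $h_ih_j(x_i-x_j)^2$ is the same for all $i\ne j$, so (5) gives $w_i=1/3$. For $x_1<x_2<x_3<x_4$, there is a Möbius map exchanging $x_1$ with $x_3$ and $x_2$ with $x_4$. It preserves the cyclic order and hence the upper half-plane, where it has at most one fixed point. Both $\tilde z$ and $\hat z$ are fixed, so they coincide. ∎

**Proof of Lemma 3.3:** The polynomial $h$ is symmetric, homogeneous of degree $N$, and of degree at most two in each variable. Hence $h=\sum_kb_k\sigma_k\sigma_{N-k}$ for some $b_k=b_{N-k}$. Translation invariance and $\sum_j\partial_j\sigma_k=(N-k+1)\sigma_{k-1}$ give

$$
0=\sum_{k=0}^{N-1}\big[(N-k)b_{k+1}+(k+1)b_k\big]\sigma_k\sigma_{N-1-k}.
$$

The bracket is invariant under $k\mapsto N-1-k$, so it vanishes by algebraic independence of $\sigma_1,\dots,\sigma_N$. Thus $b_k=(-1)^kb_0/\binom Nk$. Evaluating at $m$ zeros and $m$ ones gives $b_m=m!$, which determines $b_0$. ∎

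## B Appendix

Here we prove the statements of Section 4. Expanding a hafnian according to the partner of $u_j$ gives

$$
h(T)=\sum_kH_{jk}\langle u_j,u_k\rangle\qquad\text{for each }j. \tag{6}
$$

**Proof of Lemma 4.1:** We use the method of [12, 3]. Call a polynomial *stable* if it does not vanish when all its variables have positive real part.

1. The polynomial $F_0(s)=\langle\sum_js_ju_j,\sum_js_ju_j\rangle^{m-1}$ is stable, where the form is extended bilinearly. To see this, write $\sum_js_ju_j=y_1+\mathrm iy_2$. Then $y_1\in\mathcal K$, and $\langle y_1,y_1\rangle>0$ because $h(T)>0$. A zero of $F_0$ would give $\langle y_1,y_2\rangle=0$ and $\langle y_2,y_2\rangle=\langle y_1,y_1\rangle$, contrary to (2).

2. Let $F$ be stable. Factoring it in the variable $s_j$ shows that $\operatorname{Re}(\partial_jF/F)\ge0$ when all variables have positive real part. So $t_jF+\partial_jF$ is stable, with a new variable $t_j$. Repeating this for all $j$ and letting $s\to0$, we see from Hurwitz's theorem that
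$$
\prod_j(t_j+\partial_j)F_0\Big|_{s=0}=2^{m-1}(m-1)!\sum_{j<k}H_{jk}t_jt_k
$$
is stable or zero. By (6) it is not zero.

3. The all-ones vector satisfies $\mathbf 1^{\mathsf T}H\mathbf 1>0$. If $H$ had two positive eigenvalues, there would be a real $y$ with $\mathbf 1^{\mathsf T}Hy=0$ and $y^{\mathsf T}Hy=\mathbf 1^{\mathsf T}H\mathbf 1$. Then $t^{\mathsf T}Ht$ would vanish at $t=\mathbf 1+\mathrm iy$, contradicting step 2. ∎

**Proof of Lemma 4.2:** By continuity we may assume that $u$ is an interior point. Put $b_j=\langle u,u_j\rangle>0$ and $r=Hb$. Then

$$
A_Tu=\sum_jr_ju_j,\qquad R:=\langle A_Tu,u\rangle=b^{\mathsf T}Hb>0 .
$$

By Lemma 4.1, the reverse Cauchy–Schwarz inequality $(b^{\mathsf T}Hy)^2\ge R\,y^{\mathsf T}Hy$ holds for all real $y$. Hence $K=rr^{\mathsf T}/R-H$ is positive semidefinite. Since $Kb=0$, it is a sum of matrices $\xi\xi^{\mathsf T}$ with $\xi^{\mathsf T}b=0$. For each such $\xi$, the vector $\sum_j\xi_ju_j$ is orthogonal to $u$. Now (2) and (6) give

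$$
0\ge\sum_{j,k}K_{jk}\langle u_j,u_k\rangle=\frac{\langle A_Tu,A_Tu\rangle}R-2m\,h(T). \qquad∎
$$

**Proof of Theorem 4.3:**

1. Let $T$ be as in Lemma 4.2 and put $q=h(T)v_i+A_Tv_i$. By (6), $q$ is the sum of all members of the family $(T,v_i)$, each multiplied by the hafnian of the others. Since $\langle v_i,v_i\rangle=0$, Lemma 4.2 yields
$$
\langle q,q\rangle=2h(T)\langle A_Tv_i,v_i\rangle+\langle A_Tv_i,A_Tv_i\rangle\le(2m+2)\,h(T)\langle q,v_i\rangle. \tag{7}
$$

2. For $n=2m+1$, take $T=(v_j)_{j\ne i}$. Then $q=\tilde q$ and $h(T)=h_i$, so (7) says that $w_i\ge1/(n+1)$.

3. For $n=2m$, normalize $\tilde q=\theta$ to be a unit vector and put $h=h(x_1,\dots,x_n)>0$. Lemma 4.2 for $(v_1,\dots,v_n)$ and $u=\theta$ gives $\lambda\le nh$. Now let $T$ consist of $\theta$ and the $v_j$ with $j\ne i$. Then $h(T)=\omega_i$, and the symmetric description in step 1 shows that $q=h\theta+A\theta=(h+\lambda)\theta$. By (5) and (7),
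$$
w_i=\frac{\omega_i\langle\theta,v_i\rangle}\lambda\ge\frac{1+h/\lambda}{n+2}\ge\frac{n+1}{n(n+2)}>\frac1{n+1}.
$$

4. In both cases $\tilde z$ minimizes $L_w$ by Lemma 2.1. The numbers $\varepsilon_i=(n+1)w_i-1$ are nonnegative and sum to one. This gives $w_i\le2/(n+1)$ and $|\sum_i\zeta_i|=|\sum_i\varepsilon_i\zeta_i|\le1$. ∎

**Proof of Lemma 4.4:**

1. The numbers
$$
\pi_{ij}=\frac{h_ih_j\langle v_i,v_j\rangle}{\langle\tilde q,\tilde q\rangle}=w_iw_j(1-\zeta_i\cdot\zeta_j)
$$
form a probability distribution on ordered pairs, with $\pi_{ii}=0$. For $i\ne j$, expand the numerator as a sum over matchings $M$ missing $i$ and $M'$ missing $j$. Together with the edge $\{i,j\}$ they form a multigraph $G$ in which every vertex has degree two. The component containing $\{i,j\}$ is an odd cycle. All other components are even cycles or doubled edges. The corresponding term is the product of the edge weights of $G$.

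   Conversely, fix such a $G$ and any directed edge $(i,j)$ of its odd cycle. Exactly $2^c$ pairs $(M,M')$ produce $G$, where $c$ is the number of even cycles of length at least four. This number does not depend on $(i,j)$. Hence $\pi$ is a mixture of uniform distributions on the directed edges of odd cycles.

2. Put $c_i=\zeta_i\cdot u$, $I_+=\{i:c_i\ge0\}$ and $I_-=\{i:c_i<0\}$. An odd cycle has at most $n$ edges, and at least one of them has both ends in the same class. By step 1,
$$
\frac1n\le\sum_\pm\sum_{i,j\in I_\pm}\pi_{ij}=\sum_\pm\Big[\Big(\sum_{i\in I_\pm}w_i\Big)^2-\Big|\sum_{i\in I_\pm}w_i\zeta_i\Big|^2\Big].
$$
Let $\eta_\pm=\sum_{I_\pm}w_i(1-|c_i|)$ and $\eta=\eta_++\eta_-$. Since $\sum_iw_ic_i=0$, both sums $\sum_{I_\pm}w_i|c_i|$ equal $b=(1-\eta)/2$. The right-hand side is therefore at most
$$
\sum_\pm\big[(b+\eta_\pm)^2-b^2\big]\le2b\eta+\eta^2=\eta. \qquad∎
$$

**Proof of Theorem 4.5:** We may assume $D>0$. Let $f(s)$ be the value of $nL$ along the unit speed geodesic from $\tilde z$ to $\hat z$. The loss in log-likelihood is $f(0)-f(D)$.

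1. By (4), $f'=\sum_ic_i(s)$ and $f''=\sum_i(1-c_i(s)^2)$. Theorem 4.3 gives $f'(0)\ge-1$, and $f'(D)=0$. Thus $-1\le f'\le0$ on $[0,D]$.

   Put $\delta(s)=\sum_i(1-|c_i(s)|)$. Rounding each $c_i(s)$ to the nearer of $\pm1$ shows that $f'(s)$ is within $\delta(s)$ of an integer with the parity of $n$. On $[0,D]$ we therefore have
$$
\delta\ge|f'|\quad(n\text{ even}),\qquad \delta\ge1-|f'|\quad(n\text{ odd}).
$$

2. Let $n$ be even. Then $f''\ge\delta\ge-f'$, so $-f'(s)\le\mathrm e^{-s}$. Integration gives $f(0)-f(D)<1$.

3. Let $n$ be odd. The function $\phi(y)=1-(1-\min\{y,1\})^2$ is nondecreasing and concave on $[0,\infty)$ with $\phi(0)=0$, hence subadditive. Consequently,
$$
f''=\sum_i\phi\big(1-|c_i(s)|\big)\ge\phi(\delta)\ge1-(f')^2\quad\text{on }[0,D]. \tag{8}
$$
Lemma 4.4 and $w_i\le2/(n+1)$ give $\delta(0)>1/2$. By (4), $f'(s)\ge f'(0)+\delta(0)\tanh s$. At $s_0=\frac12\log3$ we have $\tanh s_0=\frac12$, so $f'(s_0)\ge-\frac34$.

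   If $D\le s_0$, both (i) and (ii) follow from $|f'|\le1$. Otherwise, substitute $y=-f'(s)$ on $[s_0,D]$ and use (8):
$$
D\le s_0+\int_0^{3/4}\frac{\mathrm dy}{1-y^2}=\tfrac12\log21,
$$
$$
f(0)-f(D)\le s_0+\int_0^{3/4}\frac{y\,\mathrm dy}{1-y^2}=\tfrac12\log\tfrac{48}7<1 .
$$

4. For (iii), traverse the geodesic from $\hat z$ to $\tilde z$, and let the $c_i$ refer to this orientation. Then $\sum_ic_i=0$ and $\sum_ic_i(D)\le1$. Moreover, $1-c_i^2=\frac12\big(1-\operatorname{Re}(\zeta_i^2\bar u^2)\big)$. By (4),
$$
1\ge\frac{\tanh D}{1+\tanh D}\sum_i(1-c_i^2)\ge\frac{1-\mathrm e^{-2D}}2\cdot\frac{n(1-\rho)}2 .
$$
Finally, $\rho<1$ because there are three different directions. ∎

**Proof of Corollary 4.6:** We may take $c=0$. Suppose that $z$ minimizes some $L_w$ and that $[-R,R]$ carries weight $P>1/2$. We claim that $|z|^2\le R^2/(2P-1)$.

This is clear if $|z|\le R$. Otherwise, the directions of the points of $[-R,R]$ form an arc of length $2\varphi$, where $\tan\varphi=2R\gamma/(|z|^2-R^2)$ and $\varphi<\pi/2$. As $\gamma\le|z|$, we get $\cos\varphi\ge(|z|^2-R^2)/(|z|^2+R^2)$. Projecting $\sum_iw_i\zeta_i=0$ onto the midpoint of the arc gives $P\cos\varphi\le1-P$. The claim follows.

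For even $n$, apply it to $\tilde z$, where $2P-1\ge1/(n+1)$ by Theorem 4.3. For odd $n$, apply it to $\hat z$, where $2P-1\ge1/n$. Then (3) and Theorem 4.5(ii) give $|\tilde z|\le\mathrm e^D|\hat z|\le\sqrt{21n}\,R$. ∎

## C Appendix

Here we prove the statement of Section 5.

**Proof of Theorem 5.1:**

1. *Power sums.* Let $z$ be the true parameter. The points $\xi_j=(x_j-z)/(x_j-\bar z)$ are independent and uniform on the unit circle. By the asymptotic normality of the maximum likelihood estimator, $\epsilon=(\hat z-z)/(\hat z-\bar z)=O_P(n^{-1/2})$. Up to a rotation, the directions at $\hat z$ are $\zeta_j=\varphi(\xi_j)$, where $\varphi(\xi)=(\xi-\epsilon)/(1-\bar\epsilon\xi)$. Put $p_l=\sum_j\zeta_j^l$, so that $p_1=0$.

   Let $R=1.05$. For every $\psi$ holomorphic near the disc $|\xi|\le R$, Cauchy's estimates give
$$
\Big|\sum_j\psi(\xi_j)-n\psi(0)\Big|\le Z\max_{|\xi|\le R}|\psi|,\qquad Z=\sum_{l\ge1}R^{-l}\Big|\sum_j\xi_j^l\Big| ,
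$$
and $\mathbb EZ\le20\sqrt n$. For $l=2,3$, the function $\psi=\varphi^l-\xi^l$ has maximum $O(|\epsilon|)$ and satisfies $\psi(0)=O(|\epsilon|^2)$. Hence $p_l=\sum_j\xi_j^l+O_P(1)$. By the central limit theorem,
$$
\big(|p_2|^2/n,\ |p_3|^2/n\big)\longrightarrow(E_1,E_2)\quad\text{in distribution}. \tag{9}
$$

   Taking $\psi=\log(1+u\varphi)$ shows that $g(u)=\sum_j\log(1+u\zeta_j)$ is $O_P(\sqrt n)$, uniformly for $|u|^2\le3/4$. Since $g(0)=g'(0)=0$, Schwarz's lemma gives
$$
|g(u)|\le K\sqrt n\,|u|^2,\qquad|u|^2\le3/4. \tag{10}
$$
This holds with probability arbitrarily close to one if $K$ and $n$ are large. Fix $K$ and assume (10). Then $p_2,p_3,p_4=O(\sqrt n)$. By Newton's identities, the elementary symmetric polynomials of the $\zeta_j$ satisfy
$$
\sigma_1=0,\qquad\sigma_2=-p_2/2,\qquad\sigma_3=p_3/3,\qquad\sigma_4=O(n).
$$

2. *Expansion of the hafnian.* For even $n$, adjoin two points $s,t$ of the unit circle and put $N=n+2$. For odd $n$, adjoin only $s$, and put $N=n+1$ and $t=0$. The elementary symmetric polynomials of the $N$ points are
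$$
\tau_k=\sigma_k+(s+t)\sigma_{k-1}+st\,\sigma_{k-2}.
$$
Let $\theta=\theta_{\hat z}$. For points of the circle we have $\tau_{N-k}=\tau_N\bar\tau_k$ and $2\langle\theta+\zeta,\theta+\zeta'\rangle=-(\zeta-\zeta')^2/(\zeta\zeta')$. By the polynomial identity of Lemma 3.3, the hafnian of the $N$ vectors $\theta+\zeta$ is thus a constant multiple of
$$
F(s,t)=\frac12\sum_{k=0}^N(-1)^k\binom Nk^{-1}|\tau_k|^2 .
$$
The terms with indices $k$ and $N-k$ are equal.

   For $5\le k\le N/2$, let $r^2=\frac34\min\{1,kn^{-5/9}\}$. Cauchy's estimate and (10) give $|\tau_k|\le4r^{-k}\exp(K\sqrt n\,r^2)$. Using $\binom Nk\ge(N/k)^k$ and $\sqrt n\,r^2/k\le n^{-1/18}$, we obtain for large $n$
$$
\binom Nk^{-1}|\tau_k|^2\le16\Big(\frac{3\max\{k,n^{5/9}\}}{2N}\Big)^k .
$$
The terms with $k\le n^{5/9}$ sum to $O(n^{-20/9})$. The others are at most $16(3/4)^k$. Uniformly in $s$ and $t$, therefore,
$$
F=1-\frac{|s+t|^2}N+\frac{|\sigma_2+st|^2}{\binom N2}-\frac{|\sigma_3+(s+t)\sigma_2|^2}{\binom N3}+\frac{|\sigma_4|^2}{\binom N4}+o(n^{-2}).
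$$
By multilinearity of the hafnian, $F(s,t)=F_0+(s+t)\cdot b+s\cdot Bt$, with $b\in\mathbb C=\mathbb R^2$ and a symmetric real matrix $B$. For odd $n$ we take $B=0$. Comparing Fourier coefficients yields
$$
F_0=1+o(1),\qquad B=o(1),\qquad b=\frac{2p_3\bar p_2}{n^3}+o(n^{-2}).
$$

3. *Conclusion.* Write $\tilde q$ as a multiple of $\theta+y$ with $y\in\theta^\perp$, so that $|y|=\tanh D<1$. For odd $n$, $F(s,0)$ is proportional to $\langle\tilde q,\theta+s\rangle$, and hence $y=-b/F_0$.

   For even $n$, the bi-affine function $F(s,t)$ is proportional to $\langle(A+h(x)I)(\theta+s),\theta+t\rangle$. The eigenvector equation becomes $F(y,t)=\mu(1-y\cdot t)$ for all $t$, that is,
$$
\mu=F_0+y\cdot b,\qquad b+By=-\mu y .
$$

   In both cases $|y|=(1+o(1))|b|$. Since $K$ was arbitrary, $n^2D=2|p_2p_3|/n+o_P(1)$. By (3), $|\tilde z-\hat z|=(1+o_P(1))\gamma D$, and (9) completes the proof. ∎

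## References

[1] Y. Akaoka, K. Okamura and Y. Otobe. Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution. arXiv:2104.06112.

[2] J. Cantarella and H. Schumacher. Computing the conformal barycenter. arXiv:2004.03958.

[3] Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.* 32, 2004.

[4] G. V. Cohen Freue. The Pitman estimator of the Cauchy location parameter. *J. Statist. Plann. Inference* 137, 2007.

[5] J. B. Copas. On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* 62, 1975.

[6] W. L. Edge. An aspect of the invariant of degree 4 of the binary quintic. *Proc. Edinburgh Math. Soc.* 29, 1986.

[7] T. S. Ferguson. Maximum likelihood estimates of the parameters of the Cauchy distribution for samples of size 3 and 4. *J. Amer. Statist. Assoc.* 73, 1978.

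[8] J. G. Gonzalez and G. R. Arce. Optimality of the myriad filter in practical impulsive-noise environments. *IEEE Trans. Signal Process.* 49, 2001.

[9] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.

[10] S. Kato and P. McCullagh. Möbius transformation and a Cauchy family on the sphere. arXiv:1510.07679.

[11] F. Laus, F. Pierre and G. Steidl. Nonlocal myriad filters for Cauchy noise removal. arXiv:1710.03015.

[12] E. H. Lieb and A. D. Sokal. A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.* 80, 1981.

[13] P. McCullagh. Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24, 1996.

[14] K. Okamura and Y. Otobe. Characterizations of the maximum likelihood estimator of the Cauchy distribution. arXiv:2104.06130.

[15] P. Ševera. The geometry of the maximum likelihood of Cauchy-like distributions. arXiv:2311.07165.

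[16] M. Stoll and J. E. Cremona. On the reduction theory of binary forms. *J. Reine Angew. Math.* 565, 2003.
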